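# Optimal Matching of Observations to Distributions in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ independent observations comes from one of $k$ known distributions, and the number drawn from each distribution is known. The estimator that makes the fewest mismatches is determined by posterior marginals, which are ratios of permanents, and the best general algorithm for this posterior takes $\tilde O(N^3)$ time. We show that nearly linear time suffices, with no assumption on the distributions. We give a posterior sampler that is accurate on every input and runs in time $\tilde O(\kappa Nk)$, where $\kappa$ is a function of the data with mean at most $3$. It yields an estimator whose expected number of mismatches is at most $1+\varepsilon$ times the minimax value for the given distributions, however small that value is, in time $\tilde O(\kappa Nk/\varepsilon^2)$. Order $Nk$ likelihood evaluations are necessary. For arbitrary weights that come from no statistical model, we give a sampler with running time $\tilde O(Nk^2)$.

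## I. Introduction

Consider $N$ independent observations and $k$ known distributions. We are told how many observations came from each distribution, but not which ones, and we wish to restore the labels with as few mistakes as possible.

Chewi, Yang, Ghosh, Parekh and Ramchandran [1] study the maximum likelihood estimator (MLE) for this problem, with $n=N/k$ observations per distribution. They compute it in $\tilde O(k^3n^2)=\tilde O(kN^2)$ time and bound its expected number of mismatches. Behind both results lies the question of how accurate a fast estimator can be.

The MLE does not settle this question. It maximizes the chance that every label is right, whereas the expected number of mismatches is minimized by decoding the posterior marginals. The general way to approximate these marginals is to duplicate each distribution and run a permanent algorithm [2] on an $N\times N$ matrix. The fastest such algorithm that we know of takes $\tilde O(N^3)$ time [3].

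Our main result is that the optimal estimator costs about as much as reading the $N\times k$ table of likelihoods. Theorem 1 samples the posterior in time $\tilde O(Nk)$ on average over the data, for all distributions, all class sizes and all $k\le N$. Theorem 4 turns the samples into an estimator whose risk is at most $1+\varepsilon$ times the minimax risk for those distributions. There is no separation assumption and no additive error term.

The reason is statistical. Permanent algorithms spend most of their effort learning weights that keep imperfect matchings from overwhelming the perfect ones. In our model, the relative weight of the labelings with any given wrong counts is bounded by a likelihood ratio, so its mean is at most one. Nothing needs to be learned.

The algorithm of [1] accepts arbitrary weights, so we treat that case too. Theorem 2 samples in time $\tilde O(Nk^2)$ by learning one price per class in an auction. This is nearly linear in the regime $n\to\infty$ of [1], and up to logarithms it never exceeds the time used there for the MLE alone. We do not know whether $\tilde O(Nk)$ is possible in the worst case.

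The closest earlier work is that of Chen, Guo, Vigoda and Yang [3]. For $k=N$, they sample in $\tilde O(N^2)$ time once suitable weights are available, and they learn those weights in $\tilde O(N^3)$ time. From them we take the resampling dynamics, the annealing of a penalty on overfull classes, and the spectral gap. The Bochner method behind the gap goes back to [4]. We add rates for general capacities whose cost scales with $Nk$, the likelihood ratio bound, and a $\chi^2$ guarantee valid on every input. For arbitrary weights we also prove a bound on the entire spectrum and a bound on occupation times. At $k=N$, Theorem 2 has the same order as [3].

Elsewhere, faster algorithms for the MLE appear in [5], and a nearly linear sampler for $k=2$ in [6]. Recovery thresholds for particular models are studied in [7], [8], and local approximations of a geometric posterior in [9]. The optimal estimator is the permutation invariant oracle of compound decision theory [10], [11].

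### A. Organization of the Paper

Section II fixes the model. Section III describes and analyzes the sampler. Section IV treats arbitrary weights and is not needed afterwards. Section V states the risk bound, gives examples and a lower bound, and closes with their proofs.

### B. Notation

Let $[m]=\{1,\dots,m\}$ and $x_+=\max(x,0)$. The symbol $\lesssim$ hides universal constants, and $\tilde O$ also hides logarithmic factors. For a matrix $A$ and a labeling $\theta$, let $A(\theta)=\prod_iA_{i\theta(i)}$. Real arithmetic, exponentials, logarithms and uniform random numbers have unit cost.

## II. The Matching Problem and Its Posterior

### A. Setting & Notation

Let $2\le k\le N$, and let $c_1,\dots,c_k$ be positive integers with sum $N$. For $\theta:[N]\to[k]$ put $n_j(\theta)=|\theta^{-1}(j)|$, and let $\Theta=\{\theta:n(\theta)=c\}$. The distributions $P_1,\dots,P_k$ have densities $p_1,\dots,p_k$ with respect to a common measure. We observe independent $X_i\sim P_{\theta^*(i)}$ for an unknown $\theta^*\in\Theta$.

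Call a nonnegative $N\times k$ matrix $A$ *feasible* if $A(\theta)>0$ for some $\theta\in\Theta$. Let $\pi_A$ be the law on $\Theta$ proportional to $A(\theta)$. The likelihood table $A_{ij}=p_j(X_i)$ is almost surely feasible, and $\pi_A$ is then the posterior under the uniform prior. Rescaling rows or columns leaves $\pi_A$ unchanged.

## III. A Resampling Algorithm for the Posterior

### A. Review of the Resampling Dynamics

Let $w$ be a row-stochastic matrix, and let $1=d_j(0)\le d_j(1)\le d_j(2)\le\cdots$ for each class $j$. On the labelings with $w(\theta)>0$, whatever their counts, define the probability measure
$$\mu(\theta)=\frac{w(\theta)}{Z}\prod_j\prod_{s=1}^{n_j(\theta)}\frac1{d_j(s)}.\tag{1}$$
In the *resampling dynamics*, observation $i$ redraws its label from row $i$ of $w$ at rate $r_i(\theta)=d_{\theta(i)}(n_{\theta(i)})$. A class with $s$ members therefore has total rate $g_j(s)=s\,d_j(s)$.

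Let $\nabla_if$ be $f$ minus its average over coordinate $i$ under row $i$ of $w$. The generator is $L=-\sum_ir_i\nabla_i$. Let $\mu^{-i}$ be the expression (1) for the system without observation $i$, with the same constant $Z$, and define $\mu^{-i,i'}$ likewise. Then
$$\mu(\theta)\,r_i(\theta)=w_{i\theta(i)}\,\mu^{-i}(\theta_{-i}).\tag{2}$$
So the dynamics is irreducible and reversible for $\mu$, with Dirichlet form
$$\mathcal E(f,f')=\sum_i\mathbb E_\mu[r_i\,\nabla_if\,\nabla_if']=\sum_i\mathbb E_\mu[r_i\,(\nabla_if)\,f'].$$
Write $\mathcal E(f)=\mathcal E(f,f)$, and let $\mathcal E^{-i}$ be the corresponding form for $\mu^{-i}$. Put
$$G_jf=\sum_{i:\theta(i)=j}\nabla_if,\qquad Q(f)=\sum_{i,l}w_{il}\,\mathcal E^{-i}\big(\nabla_if|_{\theta(i)=l}\big).$$
Norms are those of $L^2(\mu)$ unless indicated. The spectral gap in the next lemma is due to [3]. We give the proof because Section IV uses the other terms.

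**Lemma 1.** *For every $f$,*
$$\|Lf\|^2\ge\mathcal E(f)+Q(f)+\sum_j\mathbb E_\mu\Big[\frac{d_j(n_j)}{n_j}\big(g_j(n_j)-g_j(n_j-1)-1\big)(G_jf)^2\Big],$$
*where empty classes contribute zero. In particular, the spectral gap is at least $1$.*

*Proof.* Within class $j$, abbreviate $d=d_j(n_j)$ and $d^-=d_j(n_j-1)$. For $i\ne i'$,
$$\mu\,r_ir_{i'}=w_{i\theta(i)}w_{i'\theta(i')}\,\mu^{-i,i'}+\mathbf 1\{\theta(i)=\theta(i')\}\,\mu\,d(d-d^-).$$
Under the first measure on the right, $\nabla_i$ and $\nabla_{i'}$ are commuting orthogonal projections. Hence $\nabla_if\,\nabla_{i'}f$ has the same integral as $(\nabla_{i'}\nabla_if)^2$, and these integrals sum to $Q(f)$. Expanding $(Lf)^2$ gives
$$\|Lf\|^2=Q(f)+\sum_j\mathbb E_\mu\Big[dd^-\sum_{i:\theta(i)=j}(\nabla_if)^2+d(d-d^-)(G_jf)^2\Big].$$
Write $dd^-=d+d(d^--1)$. The first part gives $\mathcal E(f)$. For the second, use $\sum_{\theta(i)=j}(\nabla_if)^2\ge(G_jf)^2/n_j$. This proves the inequality.

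All terms on its right side are nonnegative, so every eigenvalue $\gamma$ of $-L$ satisfies $\gamma^2\ge\gamma$. ∎

### B. The Proposed Algorithm

Let $H_j=(n_j-c_j)_+$ be the *excess* of class $j$, and let $H=\sum_jH_j$. For $\lambda\ge0$ we choose
$$g_j(s)=s+\lambda(s-c_j)_+,\qquad\text{that is,}\qquad d_j(s)=1+\lambda(1-c_j/s)_+.\tag{3}$$
The total rate is $J=N+\lambda H$. The stationary law is $\mu_\lambda(\theta)=w(\theta)\varphi_\lambda(\theta)/Z(\lambda)$, where
$$\varphi_\lambda=\prod_j\prod_{t=1}^{H_j}\Big(1+\frac{\lambda t}{c_j+t}\Big)^{-1},\qquad\varphi_\infty=\mathbf 1\{H=0\}.$$
Put $D(\lambda)=\ln(Z(\lambda)/Z(\infty))$, a nonincreasing function.

To simulate an update, choose a uniform observation with probability $N/J$. Otherwise choose a uniform unit of excess, and then a uniform member of its class. With arrays and alias tables, this takes constant time after $O(Nk)$ preprocessing.

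Define
$$b(\lambda)=\begin{cases}k\ln(N+1),&\lambda<2N/k,\\ 20\sqrt{Nk/\lambda},&2N/k\le\lambda\le Nk.\end{cases}$$
The schedule begins with $0$ and $1/N$. It then moves from $\lambda$ to $\min\{Nk,\ \lambda+\lambda/(2b(\lambda))\}$ until it reaches $Nk$, and its last value is $\infty$. Let $\tau=C\ln(N/\delta)$ for a large universal constant $C$.

**Algorithm 1.**

1. Set $w_{ij}=c_jA_{ij}/\sum_lc_lA_{il}$. Draw the labels independently from the rows of $w$, so that $\theta\sim\mu_0$.
2. For each pair of consecutive values $\lambda<\lambda'$, and for $m=1,2,\dots$, accept $\theta$ with probability $\varphi_{\lambda'}(\theta)/\varphi_\lambda(\theta)$. On acceptance, go to the next pair. On rejection, run the dynamics at $\lambda$ for time $\tau+3\ln m$.
3. Output $\theta$.

The running time is governed by the following quantity, which the algorithm does not need to know:
$$\kappa=1+(N+1)^{-k}e^{D(0)}+\sum_{r=1}^ke^{D(Nk/r^2)-8r}.\tag{4}$$

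**Theorem 1.** *Let $0<\delta<1/2$.*

1. *For every feasible $A$, Algorithm 1 has expected running time $O(\kappa Nk\ln^4(\kappa N/\delta))$, and its output law $\nu$ satisfies $\chi^2(\nu\,\|\,\pi_A)\le\delta$.*
2. *If $A_{ij}=p_j(X_i)$, then $\mathbb E\kappa\le3$, for all $P_1,\dots,P_k$ and all $\theta^*\in\Theta$.*

Let $t\ge1$. Splitting on the event $\{\kappa\le t\}$ and applying Markov's inequality shows that the running time exceeds $tNk\ln^4(tN/\delta)$ with probability $O(1/t)$. If the algorithm is stopped at this deadline, its running time averaged over the data is $O(Nk\ln^4(tN/\delta))$.

### C. Analysis of the Algorithm

The statistical model enters only through the next lemma. For a count vector $v$ with sum $N$, let $W(v)=\sum_{\theta:n(\theta)=v}w(\theta)$.

**Lemma 2.** *If $A_{ij}=p_j(X_i)$, then $\mathbb E[W(v)/W(c)]\le1$ for every $v$.*

*Proof.* Let $q_v(x)$ be the average of $\prod_ip_{\theta(i)}(x_i)$ over the labelings with counts $v$. It is a probability density, called a permutation mixture in [11]. There are $N!/\prod_jv_j!$ such labelings, so
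$$\frac{W(v)}{W(c)}=\frac{q_v(X)}{q_c(X)}\prod_j\frac{c_j^{v_j}/v_j!}{c_j^{c_j}/c_j!}\le\frac{q_v(X)}{q_c(X)}.$$
The inequality holds because $c_j$ is a mode of the Poisson law with mean $c_j$. The last ratio is symmetric in the observations, so its mean under $\theta^*$ equals its mean under $q_c$. That mean is $\int_{q_c>0}q_v\le1$. ∎

*Proof of Theorem 1, part 2.* The weight $\varphi_\lambda$ depends only on the counts, so Lemma 2 gives $\mathbb Ee^{D(\lambda)}\le\sum_v\varphi_\lambda(v)$. At $\lambda=0$ this is at most $(N+1)^k$.

For $\lambda>0$ we have $\varphi_\lambda\le\lambda^{-H}\prod_j\binom{c_j+H_j}{H_j}$. A count vector is determined by its excess and deficit vectors, which have a common total $m\le N$. Summing the product of binomial coefficients over excess vectors of total $m$ gives
$$\binom{N+k+m-1}{m}\le\frac{(3N)^m}{m!}.$$
For any $z>0$, the number of deficit vectors is at most $\binom{k+m-1}m\le(1+z)^{k+m}z^{-m}$. With $a=3N/\lambda$ and $z=\sqrt{a/k}$,
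$$\sum_v\varphi_\lambda(v)\le(1+z)^ke^{a+a/z}\le\exp\big(a+2\sqrt{ak}\big).$$
For $\lambda=Nk/r^2$ with $r\le k$, the exponent is at most $7r$. Hence $\mathbb E\kappa\le2+\sum_{r\ge1}e^{-r}<3$. ∎

The rest of the analysis concerns a fixed input.

**Lemma 3.** *For $0<\lambda<\lambda'<\infty$,*
$$\ln\frac{Z(\lambda)}{Z(\lambda')}\le2\Big(\frac{\lambda'}\lambda-1\Big)D(\lambda/2),\qquad\mathbb E_{\mu_\lambda}J\le3N+4\lambda D(\lambda/2).$$

*Proof.* For $1\le t\le H_j$ let $u_{jt}=\lambda t/(c_j+t+\lambda t)$, and let $U=\sum_{j,t}u_{jt}$. For $a>0$,
$$\varphi_{a\lambda}/\varphi_\lambda=\prod_{j,t}\big(1+(a-1)u_{jt}\big)^{-1}\ge e^{(1-a)U}.$$
Jensen's inequality gives $\ln(Z(a\lambda)/Z(\lambda))\ge(1-a)\mathbb E_{\mu_\lambda}U$. Taking $a=1/2$ yields $\mathbb E_{\mu_\lambda}U\le2D(\lambda/2)$. Taking $a=\lambda'/\lambda$ then proves the first claim.

If $\lambda\ge2$ and $t\ge2c_j/\lambda$, then $u_{jt}\ge1/2$. Thus $H\le2N/\lambda+2U$, which also holds trivially for $\lambda<2$. The second claim follows. ∎

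The growing waiting times in step 2 keep a stage accurate even when acceptance is very unlikely.

**Lemma 4.** *Consider a stage with stationary law $\mu$, acceptance function $\alpha$ and $\tau\ge1$. Put $\bar\alpha=\mathbb E_\mu\alpha$ and $\mu'=\alpha\mu/\bar\alpha$. Suppose that the input law has $\chi^2$-divergence at most $\eta^2$ from $\mu$, and that $\eta':=\eta+3e^{-\tau}\le1/\max J$. Then the output law has $\chi^2$-divergence at most $\eta'^2$ from $\mu'$, and the expected cost is*
$$\lesssim\bar\alpha^{-1}\big(\tau+\ln(1/\bar\alpha)\big)\,\mathbb E_\mu J.$$

*Proof.* Let $f_m$ be the $\mu$-density of the state at the $m$th test, on the event that this test occurs. With $\tau_m=\tau+3\ln m$,
$$f_{m+1}=e^{\tau_mL}\big((1-\alpha)f_m\big),$$
so $\|f_m\|\le\|f_1\|\le2$. Write $f_m=a_m+e_m$ with $a_m=\mathbb E_\mu f_m$. The spectral gap gives $\|e_{m+1}\|\le2e^{-\tau}m^{-3}$, and therefore $\sum_m\|e_m\|\le\eta'$.

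Since $a_{m+1}\le(1-\bar\alpha)a_m+\|e_m\|$,
$$a_m\le(1-\bar\alpha)^{m-1}+\sum_{l<m}\|e_l\|(1-\bar\alpha)^{m-1-l}.\tag{5}$$
Thus $\sum_ma_m\le2/\bar\alpha$, and the stage ends almost surely.

The $\mu'$-density of the output is $\bar\alpha\sum_ma_m+\bar\alpha\sum_me_m$. The first term is constant and $\mu'\le\mu/\bar\alpha$. So the standard deviation of this density under $\mu'$ is at most $\sqrt{\bar\alpha}\,\eta'\le\eta'$.

The $m$th run makes at most $\tau_m(a_m\mathbb E_\mu J+\|e_m\|\max J)$ updates in expectation. The second terms sum to $O(\tau)$. By Jensen's inequality,
$$\sum_{m>l}(1-\bar\alpha)^{m-1-l}\ln m\le\bar\alpha^{-1}\ln(l+1/\bar\alpha).$$
With (5), this gives $\sum_m\tau_ma_m\lesssim\bar\alpha^{-1}(\tau+\ln(1/\bar\alpha))$. Finally, each test costs $O(N)$, and $N\le J$. ∎

*Proof of Theorem 1, part 1.* There are $O(k\ln^2N)$ stages, and $J\le2N^3$. For $C$ large, Lemma 4 applies inductively to every stage and gives final divergence at most $\delta$ from $\mu_\infty=\pi_A$.

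For $\lambda\le Nk$, definition (4) implies
$$D(\lambda/2)\le b(\lambda)+\ln\kappa.$$
For $\lambda<2N/k$ this follows from the term with $D(0)$. Otherwise use the term with $r=\lceil\sqrt{2Nk/\lambda}\rceil$. By Lemma 3, every intermediate stage has $1/\bar\alpha=Z(\lambda)/Z(\lambda')\le e\kappa$. The first stage has $\alpha\ge1/e$, and the last has $1/\bar\alpha=e^{D(Nk)}\le e^8\kappa$.

Put $\ell=\ln(\kappa N/\delta)$. Each stage costs $O(\kappa\ell\,\mathbb E_{\mu_\lambda}J)$. There are $O(k\ell^2)$ stages with $\lambda<2N/k$, and Lemma 3 gives $\mathbb E_{\mu_\lambda}J\lesssim N\ell$ for each. The other stages lie in $O(\ell)$ intervals $[x,2x)$. Each interval contains $O(\sqrt{Nk/x})$ stages, with $\mathbb E_{\mu_\lambda}J\lesssim\sqrt{Nkx}\,\ell$. The total cost is $O(\kappa Nk\ell^4)$. ∎

## IV. Sampling with Arbitrary Weights

For an arbitrary matrix, $\kappa$ can be exponentially large, and the columns must be rescaled.

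**Theorem 2.** *Let $A$ be feasible, and let $\Gamma\ge3$ bound the ratios of its positive entries. In expected time $Nk^2\operatorname{polylog}(N,1/\delta,\ln\Gamma)$, one can sample from a law within total variation distance $\delta$ of $\pi_A$.*

### A. Further Properties of the Dynamics

The algorithm chooses its next parameters by observing its own trajectory, so it needs states that are nearly independent of those choices. A spectral gap alone does not provide them quickly enough. We therefore bound the whole spectrum, in the spirit of the intertwining arguments for diffusions in [12].

**Theorem 3.** *For any system of the form (1) and any $t\ge\ln(2Nk)$,*
$$\operatorname{tr}e^{tL}\le1+2Nk\,e^{-t}.$$
*Consequently, in a stationary trajectory, the state at time $s+t$ and the past up to time $s$ have a joint law within total variation distance $\sqrt{Nk}\,e^{-t}$ of the product of their laws.*

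*Proof.* Let $L^{-i}$ be the generator without observation $i$. On $\bigoplus_{i,l:\,w_{il}>0}L^2(\mu^{-i})$ define
$$K=\bigoplus(I-L^{-i}),\qquad Tf=\big(\sqrt{w_{il}}\,\nabla_if|_{\theta(i)=l}\big)_{i,l}.$$
By (2) and Lemma 1,
$$\|Tf\|^2=\mathcal E(f),\qquad\langle Tf,KTf\rangle=\mathcal E(f)+Q(f)\le\|Lf\|^2.$$
Let $\gamma_1\le\gamma_2\le\cdots$ be the nonzero eigenvalues of $-L$. On the span of the first $m$ corresponding eigenfunctions, $T$ is injective and $\langle Tf,KTf\rangle\le\gamma_m\|Tf\|^2$. By the min-max principle, the $m$th smallest eigenvalue of $K$ is at most $\gamma_m$. Hence
$$\operatorname{tr}e^{tL}-1\le\operatorname{tr}e^{-tK}\le ke^{-t}\sum_i\operatorname{tr}e^{tL^{-i}}.$$
The empty system has trace $1$. By induction on the number of observations, each trace on the right is at most $2$. This proves the first claim.

By reversibility, $\mathbb E_{\theta\sim\mu}\,\chi^2(e^{tL}(\theta,\cdot)\,\|\,\mu)=\operatorname{tr}e^{2tL}-1$. The second claim follows from the Markov property and Cauchy–Schwarz. ∎

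Next we show that a trajectory of constant length estimates even a small mean excess to constant relative accuracy.

**Lemma 5.** *Use the rates (3) with $\lambda>0$, and put $\rho=N/\lambda$. For a set $S$ of classes, let $H_S=\sum_{j\in S}H_j$ and $h=\mathbb E_\mu H_S$. Then $\operatorname{Var}_\mu H_S\le(1+\rho)h$, and along a stationary trajectory,*
$$\operatorname{Var}\Big(\frac1t\int_0^tH_S(\theta_s)\,ds\Big)\le\frac{2h(h+\rho)}t.$$

*Proof.* Assume $h>0$ and solve $-Lf=H_S-h$. Then
$$\sigma^2:=\operatorname{Var}_\mu H_S=\|Lf\|^2=\mathcal E(f,H_S).$$
By the spectral theorem, the variance of the time average is at most $2\mathcal E(f)/t$.

In the $i$th term of $\mathcal E(f,H_S)$, identity (2) lets us subtract $H_S(\theta_{-i})$ from $H_S(\theta)$. Therefore
$$\sigma^2=\sum_{j\in S}\mathbb E_\mu[d_j(n_j)\,G_jf;\ n_j>c_j].$$
For the rates (3), the last term in Lemma 1 is
$$R=\lambda\sum_j\mathbb E_\mu\big[d_j(n_j)(G_jf)^2/n_j;\ n_j>c_j\big].$$
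By Cauchy–Schwarz,
$$\sigma^4\le R\sum_{j\in S}\mathbb E_\mu[g_j(n_j)/\lambda;\ n_j>c_j]\le R\,(1+\rho)h.$$
With $h'=(1+\rho)h$, Lemma 1 now gives $0\le\mathcal E(f)\le(\sigma^2/h')(h'-\sigma^2)$. Thus $\sigma^2\le h'$ and $\mathcal E(f)\le h'-\sigma^2$. Since $H_S$ is integer valued, $\sigma^2\ge h-h^2$, and so $\mathcal E(f)\le h(h+\rho)$. ∎

**Lemma 6.** *Under any measure of the form (1), and for any set $S$ of classes, the law of $\sum_{j\in S}n_j$ is log-concave with no internal zeros.*

*Proof.* We use three facts from Brändén and Huh [13, Sections 2 and 3.1].

- Nonnegative linear forms are Lorentzian, and Lorentzian polynomials are closed under products and nonnegative linear substitutions.
- A form $\sum_s\binom Ns a_sx^sy^{N-s}$ with $a_s\ge0$ is Lorentzian exactly when $(a_s)$ is log-concave with no internal zeros.
- A homogeneous linear operator whose symbol is Lorentzian preserves the Lorentzian property.

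The sequences $\psi_j(s)=\prod_{t\le s}d_j(t)^{-1}$ are log-concave. The operator $z^v\mapsto z^v\prod_j\psi_j(v_j)$ thus has the Lorentzian symbol $\prod_j\sum_s\binom Ns\psi_j(s)z_j^su_j^{N-s}$. Apply it to $\prod_i\sum_jw_{ij}z_j$, and substitute $z_j=x$ on $S$ and $z_j=y$ elsewhere. ∎

### B. The Auction

We may assume $\delta\le1/N$, and it suffices to achieve error $O(\delta)$.

*Initial scaling.* Normalize the largest entry of $A$ to $1$, and replace each zero by $\zeta=\delta(k\Gamma)^{-N}$. This changes $\pi_A$ by at most $\delta$. Consider the convex function
$$F(x)=\sum_i\ln\sum_jA_{ij}e^{x_j}-\sum_jc_jx_j.$$
For the row-stochastic matrix $w_{ij}\propto A_{ij}e^{x_j}$, we have $W(c)=e^{-F(x)}\sum_{\theta\in\Theta}A(\theta)$.

Since $A$ is positive, $F$ attains its minimum, and there $w$ has column sums $c$. Replacing column $j$ by $c_j$ copies of $w_{\cdot j}/c_j$ gives a doubly stochastic matrix, whose permanent is at least $N!/N^N\ge e^{-N}$ [14]. So at the minimizer,
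$$W(c)\ge\prod_j\frac{c_j^{c_j}e^{-c_j}}{c_j!}\ge\prod_j\frac1{e\sqrt{c_j}}.$$

A minimizer with $\max_jx_j=0$ satisfies $1\le c_j\le Ne^{x_j}/\zeta$, so it lies in a cube of radius $\ln(N/\zeta)$. The cutting plane method of [15] minimizes a convex function on such a cube to within a fraction $\xi$ of its range. It uses $O(k\ln(k/\xi))$ gradient evaluations and $k^3\operatorname{polylog}(k/\xi)$ further operations in expectation. Each gradient of $F$ costs $O(Nk)$ and has $\ell_1$ norm at most $2N$. Minimizing to additive error $1$, we obtain within the stated time a matrix $w$ with
$$W(c)\ge e^{-B},\qquad B=3k\ln N.$$

*Prices.* Add a waiting class $0$ with $w_{i0}=k/N$, $d_0\equiv1$ and no excess. Fix $\lambda=C_0Nk\ln N$ for a large universal $C_0$, and let $\rho=N/\lambda$. For prices $y\in\mathbb R^{k+1}$, let
$$\omega_y(\theta)=w(\theta)\,\varphi_\lambda(\theta)\exp\Big(-y_0n_0-\sum_{j\ge1}y_j(n_j-c_j)\Big).$$
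Let $Z_y$ be its total mass and $\mu^y=\omega_y/Z_y$. After normalizing rows, $\mu^y$ has the form (1) with $k+1$ classes. On $\Theta$ we have $\omega_y=w$. Hence $\mu^y(\cdot\mid\Theta)=\pi_A$ and $Z_y\ge e^{-B}$ for every $y$, while $Z_{\mathbf 0}\le(1+k/N)^N\le e^k$.

As in the auction algorithm for assignment [16], prices rise on classes with too much demand. Let $h_j=\mathbb E_{\mu^y}H_j$.

**Algorithm 2.** Start with $y=\mathbf 0$. In each round, use samples from $\mu^y$ to estimate $\mu^y(H>0)$ and the distribution function of $n_0$, both within $0.01$. Then take one of two actions.

(a) If the first estimate is at most $0.09$, let $M$ be an integer empirical median of $n_0$. If $M=0$, output the first fresh sample that lies in $\Theta$. Otherwise increase $y_0$ by $1/M$.

(b) If it exceeds $0.09$, compute estimates with $|\hat h_j-h_j|\le(h_j+\rho)/4$. Increase $y_j$ by $1$ for every $j$ in $S=\{j\ge1:\hat h_j\ge1/(100k)\}$.

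### C. Analysis of the Auction

**Lemma 7.** *Suppose that $\mu^y(H=0)\ge1/10$ and that the estimates of a round are accurate. If the round changes $y$ to $y'$, then $Z_{y'}\le0.98Z_y$ and $\mu^{y'}(H=0)\ge1/10$. If it stops, then $\mu^y(\Theta)\ge0.39$.*

*Proof.* Write $\mu=\mu^y$. In case (a),
$$\mu(H=0,\ n_0\le M)\ge0.39,\qquad\mu(n_0\ge M)\ge0.49.$$
For $M=0$ the first event is $\Theta$. For $M\ge1$ the weights are multiplied by $e^{-n_0/M}$. So $Z_{y'}\le0.7Z_y$, while $\{H=0\}$ retains mass at least $0.39Z_y/e\ge Z_{y'}/10$.

In case (b), $\mu(H>0)\ge0.08$. Since $\rho\le1/(100k)$, we have $h_j\ge1/(200k)$ on $S$ and $h_j\le1/(50k)$ off $S$.

We first show that the classes in $S$ are rarely underfull. Fix $j\in S$ and let $q_s=\mu(n_j=s)$. Lemma 6, applied with $d_j$ replaced by $1$, shows that $\beta_s=q_s\prod_{t\le s}d_j(t)$ is log-concave. Put $z=\beta_{c_j+1}/\beta_{c_j}$. Then $d_j(s)q_s\le zq_{s-1}$ for $s>c_j$, and $q_{s-1}\le q_s/z$ for $s\le c_j$. Therefore
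$$\lambda h_j\le\sum_{s>c_j}s\,d_j(s)q_s\le z(c_j+1+h_j),\qquad\mu(n_j<c_j)\le\frac1z\le\frac{401kc_j}\lambda.$$
For $C_0$ large, the probability that any class in $S$ is underfull is at most $0.001$.

Let $V=\sum_{j\in S}(n_j-c_j)$. It follows that
$$\mu(V<0)\le0.001,\qquad\mu(V=0)\ge0.09,\qquad\mu(V\ge1)\ge0.08-0.02-0.001.$$
By Lemma 6, $\mu(V=-m)\le0.001\cdot90^{-(m-1)}$ for $m\ge1$. Hence $\mathbb E_\mu[e^{-V};V<0]\le0.003$, and
$$Z_{y'}/Z_y=\mathbb E_\mu e^{-V}\le1-0.05(1-e^{-1})+0.003\le0.98.$$
On $\{H=0\}$ we have $V\le0$. The mass of this event does not decrease, so neither does its probability. ∎

*Proof of Theorem 2.* We first obtain a sample at $y=\mathbf 0$. Consider the enlarged system at any penalty between $0$ and $\lambda$. We have $D\le k+B$ and
$$\mathbb E\,2^{n_0}\le(1+2k/N)^N/W(c)\le e^{2k+B},$$
so $\mathbb En_0\lesssim B$. The normalized weight of class $0$ is $k/(N+k)$ in every row. Since $d_0\equiv1$, identity (2) gives
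$$\mathbb EJ=(1+N/k)\,\mathbb En_0\lesssim N\ln N.$$
Anneal up to $\lambda$ as in Algorithm 1, using this matrix and $b\equiv k+B$. By Lemmas 3 and 4, there are $\tilde O(k)$ stages of cost $\tilde O(N)$ each, and the result is within $\delta$ of $\mu^{\mathbf 0}$. Also $\mathbb EH\le\mathbb EJ/\lambda\le1/2$, so the hypothesis of Lemma 7 holds initially.

While the estimates are accurate, Lemma 7 preserves that hypothesis and allows only $O(k+B)$ rounds. Lemma 5 gives $(\mathbb EH)^2/10\le\operatorname{Var}H\le2\mathbb EH$. Thus $\mathbb EH\le20$ and $\mathbb EJ=O(\lambda)$.

Suppose that a round starts from a state with law $\mu^y$, conditionally on the earlier decisions. Run one stationary trajectory containing $O(\ln(N/\delta))$ blocks of length $128$, separated by gaps of length $O(\ln(N/\delta))$. By Theorem 3, the blocks can be coupled with independent stationary blocks, with failure probability at most $\delta/N^2$.

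The starting states of the blocks give the first two estimates, by Hoeffding's inequality and a union bound. By Lemma 5 and Chebyshev's inequality, the time average of $H_j$ over one block is within $(h_j+\rho)/4$ of $h_j$ with probability at least $3/4$. Medians over blocks give the $\hat h_j$. All estimates are accurate except with probability $\delta/N^2$.

Reserve half of the blocks for the output or the next starting state. These are independent of the decision. After action (a), rejection sampling with acceptance probability $e^{-n_0/M}$ produces $\mu^{y'}$. After action (b), take the first reserved sample with $H=0$. Its density with respect to $\mu^{y'}$ is at most
$$\mathbf 1\{H=0\}\,\frac{Z_{y'}}{Z_y}\,\frac{e^V}{\mu^y(H=0)}\le10.$$
Running the new dynamics for time $O(\ln(N/\delta))$ brings it within $\delta/N^2$ of $\mu^{y'}$, at no more than ten times the stationary cost. Every search among the reserved samples succeeds with constant probability per sample.

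Cap the number of rounds at the bound above, and return any element of $\Theta$ if the cap is exceeded or a search fails. The total probability of a failed coupling, estimate or search is $O(\delta)$, which proves correctness.

The rounds simulate $\tilde O(k)$ units of time. Since $J\le N+\lambda N$ always and $\delta\le1/N$, the expected rate is $O(\lambda)$ even allowing for failures. Rebuilding the alias tables costs $O(Nk)$ per round. The expected total cost is $\tilde O(Nk^2)$. ∎

## V. Statistical Guarantees

### A. Risk Bounds

Let $\mathcal A$ be either $[k]^N$ or $\Theta$, according to whether the estimate must respect the counts. For a possibly randomized estimator with values in $\mathcal A$, define
$$R(\hat\theta)=\max_{\theta^*\in\Theta}\mathbb E_{\theta^*}\big|\{i:\hat\theta(i)\ne\theta^*(i)\}\big|,\qquad R^*_{\mathcal A}=\inf_{\hat\theta}R(\hat\theta).$$
The distributions are held fixed here. Thus $R^*_{\mathcal A}$ is the best risk for these particular distributions, with unlimited computation.

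Given $0<\varepsilon\le1/10$, put $s=\lceil\varepsilon^{-2}\rceil$ and $\delta=\varepsilon/s^2$. Process the observations in a uniformly random order, and run Algorithm 1 independently $s$ times. Let $\hat\pi_i(j)$ be the fraction of runs that give label $j$ to observation $i$. Output
$$\hat\theta\in\operatorname*{arg\,max}_{\theta\in\mathcal A}\sum_i\hat\pi_i(\theta(i)).$$

**Theorem 4.** *For all distributions $P_1,\dots,P_k$ and all counts $c$,*
$$R(\hat\theta)\le(1+10\varepsilon)\,R^*_{\mathcal A}.$$
*Given the data, the $s$ runs take expected time $O(\kappa Nk\,\varepsilon^{-2}\ln^4(\kappa N/\varepsilon))$, where $\mathbb E\kappa\le3$.*

For $\mathcal A=[k]^N$, the final maximization is a plurality vote. For $\mathcal A=\Theta$, it is a minimum cost flow problem with integer costs at most $s$, which takes $(Nk)^{1+o(1)}\operatorname{polylog}s$ further time [17].

The factor $Nk$ cannot be improved in general.

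**Proposition 1.** *Let $k\ge16$ and $c_j=n$ for all $j$. Consider an estimator that sees the data only by evaluating entries $p_j(X_i)$, and whose risk is within a finite factor of $R^*_{\mathcal A}$ for all distributions. On some instance, it makes at least $Nk/15$ evaluations with probability at least $1/2$.*

### B. Illustrative Examples

The example of [1] takes $P_j=\mathcal N(\eta e_j,I_k)$. Up to row factors, the likelihood table is $A_{ij}=\exp(\eta X_{ij})$, and the data themselves consist of $Nk$ numbers. Theorem 4 gives a nearly optimal estimator in time nearly linear in the size of the data, for every $\eta$, $n$ and $k$. Since $R^*_{\mathcal A}$ is at most the risk of the MLE, every bound on that risk carries over up to the factor $1+10\varepsilon$.

Two well-studied models have $k=N$. In bipartite planted matching [7], $X_i$ is row $i$ of the weight matrix, and $P_j$ is the law of a row whose planted entry is in column $j$. In geometric planted matching [8], we condition on the first point cloud, and $P_j$ is the law of a noisy copy of its $j$th point. In both, the optimal number of mismatches is attained within any fixed factor above $1$ in $\tilde O(\kappa N^2)$ time, once the table is given. This holds for every weight law, dimension and noise level, including at the recovery thresholds.

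### C. Proofs

#### 1) Proof of the risk bound

Fix the data, and let $\pi_i$ be the posterior marginal of label $i$. The posterior loss of a labeling is $\mathcal L(\theta)=\sum_i(1-\pi_i(\theta(i)))$. Let $\theta^\circ$ minimize it over $\mathcal A$, and put
$$q_i=1-\max_j\pi_i(j),\qquad\Delta_i=\max_j|\hat\pi_i(j)-\pi_i(j)|.$$
Then $\sum_iq_i\le\mathcal L(\theta^\circ)$.

We claim that $\mathbb E(\Delta_i-\varepsilon)_+\le2\varepsilon q_i$. Theorem 1 and Cauchy–Schwarz give, for every event $E$,
$$|\nu(E)-\pi_A(E)|^2\le\delta\,\pi_A(E)(1-\pi_A(E)).$$
So a run misses a fixed mode of $\pi_i$ with probability $q_i'\le q_i+\sqrt{\delta q_i}$.

If $q_i\ge\delta$, then $q_i'\le2q_i$. Summing the squared biases and variances over $j$,
$$\mathbb E\Delta_i^2\le2\delta q_i+2q_i'/s\le6\varepsilon^2q_i.$$
The claim follows from $(x-\varepsilon)_+\le x^2/(4\varepsilon)$.

If $q_i<\delta$, then $q_i'\le2\sqrt{\delta q_i}$. When at most one run misses the mode, $\Delta_i\le\max(q_i,1/s)\le\varepsilon$. Two or more runs miss it with probability at most $\binom s2(q_i')^2\le2s^2\delta q_i=2\varepsilon q_i$. Since $\Delta_i\le1$, the claim holds in this case too.

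Each index at which $\hat\theta$ and $\theta^\circ$ differ contributes at least $1$ to $\mathcal L(\hat\theta)+\mathcal L(\theta^\circ)$. By the definition of $\hat\theta$,
$$\mathcal L(\hat\theta)-\mathcal L(\theta^\circ)\le2\sum_{i:\hat\theta(i)\ne\theta^\circ(i)}\Delta_i\le2\varepsilon\big(\mathcal L(\hat\theta)+\mathcal L(\theta^\circ)\big)+2\sum_i(\Delta_i-\varepsilon)_+.$$
Averaging over the runs gives
$$\mathbb E\mathcal L(\hat\theta)\le\frac{1+6\varepsilon}{1-2\varepsilon}\,\mathcal L(\theta^\circ)\le(1+10\varepsilon)\,\mathcal L(\theta^\circ).$$

Now average over the data under the uniform prior on $\Theta$. The mean of $\mathcal L(\theta^\circ)$ is the Bayes risk, which is at most $R^*_{\mathcal A}$. The random ordering makes the risk of $\hat\theta$ the same for every $\theta^*$, so the mean of $\mathcal L(\hat\theta)$ is $R(\hat\theta)$. The time bound follows from Theorem 1. ∎

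#### 2) Proof of the lower bound

Let the $P_j$ be distinct point masses. Then $R^*_{\mathcal A}=0$, so the estimator is almost surely correct. We may assume that it never repeats an evaluation.

Let $q=\lfloor Nk/15\rfloor\ge N$, and suppose that for every $\theta^*$ the estimator stops within $q$ evaluations with probability at least $1/2$. Some fixed choice of its randomness then identifies at least half of $\Theta$ within $q$ evaluations. Distinct labelings produce distinct binary answer strings, even after padding with zeros to length $q$, and each string has at most $N$ ones. Hence
$$\Big(\frac{eq}N\Big)^N\ge\sum_{m\le N}\binom qm\ge\frac{|\Theta|}2=\frac{N!}{2(n!)^k}\ge\frac12\Big(\frac ke\Big)^N.$$
This forces $q\ge Nk/(2e^2)>Nk/15$, a contradiction. ∎
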